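# Sharp degree–rate limits for intrinsic encirclement control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the intrinsic encirclement feedback of Zhou, Xu, Li, Wahlberg and Hu can be made by redesigning its interaction graphs. Two groups of $m$ and $n$ players must settle exactly on concentric regular polygons, using fixed undirected graphs and one common edge gain per group. Speed is measured by the condition number of the linearized closed loop. For every fixed degree bound $d\ge2$ and all $m,n\ge7$, the best condition number is of order $\max(m,n)^{2/\lfloor d/2\rfloor}$. The lower bound assumes no symmetry of the graphs and follows from a theorem on equations in roots of unity. Logarithmic degree gives a bounded condition number, and is necessary for this when the group size is prime. A ring stabilizes the active group for every $m\ge3$ except $4$ and $6$, whereas the original design uses degree $1+m/2$ when $4$ divides $m$. Finally, if every edge may have its own gain, linearly many edges give a bounded condition number.

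*Key words:* multi-agent systems; encirclement control; intrinsic control; convergence rate; roots of unity.

## 1 Introduction

In intrinsic formation control, the controller contains no formation error, and the pattern is produced by the interaction law and the graph. The approach was developed for reduced attitudes in [2] and for differential games in [3]. Zhou et al. [1] applied it to two opposing groups that settle on concentric circles. Their passive group communicates over a ring. Their active group has degree $2$, $3$ or $1+m/2$, according as its size $m$ is odd, twice an odd number, or a multiple of four. Their analysis concerns local convergence and does not say how the rate depends on the group sizes. We ask how many links are needed, and how much speed additional links can provide.

Rates are well understood when the graph is assumed to be symmetric. A nearest-neighbor law for even spacing on a circle takes a quadratic number of rounds [4]. Consensus on abelian Cayley graphs of bounded degree is polynomially slow [5], since such a graph on $N$ vertices with degree $d$ has normalized spectral gap $O(N^{-4/d})$ [6]. Random Cayley graphs of logarithmic degree have a constant gap [7]. In consensus, however, the slowness disappears once symmetry is dropped, because expanders of bounded degree exist. These results therefore give no limit for a designer who may choose any graph.

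For formations, the influence of the graph on evenly spaced equilibria was examined in [8], and sparsity and speed were traded off by optimizing edge weights in [9]. To our knowledge, no rate bound valid for all graphs of a given degree has been obtained for intrinsic polygon formation.

This paper makes three contributions.

First, we prove a lower bound for all graphs. Exact force balance confines the edges of a graph of degree $d$ to at most $\lfloor d/2\rfloor$ arithmetic families, which excludes expanders. In the active group, a single player with at most $d$ neighbors already limits the rate of the whole group. The main tool is Laurent's theorem [10]; equations in roots of unity were used earlier for the diagonals of regular polygons in [11]. The final pigeonhole step is the standard one for Cayley graphs, cf. [5,6].

Second, we construct graphs that attain the bound for each fixed $d$, and graphs of logarithmic degree whose condition number is bounded. We also determine exactly when a ring suffices for the active group.

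Third, using the sparsification theorem of [12], we show that linearly many edges give a bounded condition number if their gains are tuned individually. The obstruction is thus caused by the use of identical interactions.

Section 2 states the problem. Section 3 studies force balance and constructs the topologies. Section 4 proves the main theorems, Section 5 gives two examples, and Section 6 concludes.

*Notations:* The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$. Orthogonality refers to the real inner product. The distance from $t$ to the nearest integer is $\langle t\rangle$, so that $2\langle t\rangle\le|\sin\pi t|\le\pi\langle t\rangle$. Throughout, $h=\lfloor d/2\rfloor$. Degrees count neighbors within a player's own group.

## 2 Problem formulation

Let $\mathcal G^a$ and $\mathcal G^p$ be simple undirected graphs on $\mathbb Z_m$ and $\mathbb Z_n$, where $m,n\ge3$. Their edge sets are $\mathcal E^a,\mathcal E^p$ and their neighbor sets are $\mathcal N_j^a,\mathcal N_j^p$. Let $x_c^a,x_c^p$ be the centroids of the two groups. The strategies of [1, Theorem 2] give the closed loop

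$$
\begin{aligned}
\dot x_j^a&=\alpha_1(x_c^p-x_j^a)+\alpha_2\sum_{k\in\mathcal N_j^a}\frac{x_j^a-x_k^a}{|x_j^a-x_k^a|^3},\\
\dot x_j^p&=\beta_1\frac{x_j^p-x_c^a}{|x_j^p-x_c^a|^3}+\beta_2\sum_{k\in\mathcal N_j^p}|x_j^p-x_k^p|(x_k^p-x_j^p),
\end{aligned}\tag{1}
$$

with positive gains. All our statements concern this closed loop, and its game-theoretic derivation is not used.

For radii $r_a,r_p>0$, the target manifold $\mathcal M$ consists of the configurations

$$x_j^a=x_0+r_ae^{\mathrm i(\phi_a+2\pi j/m)},\qquad x_j^p=x_0+r_pe^{\mathrm i(\phi_p+2\pi j/n)}.$$

Since the graphs are arbitrary, numbering the players in cyclic order loses no generality. Unlike [1], we let the two phases vary independently, because rotating one polygon alone preserves equilibrium.

Put $z_j=x_j^a-x_c^a$ and $y_j=x_j^p-x_c^a$, and let $\bar y$ be the mean of the $y_j$. Then $\dot x_c^a=\alpha_1\bar y$, $\dot z=-\nabla U_a(z)$ and $\dot y=-\nabla U_p(y)$, where

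$$
\begin{aligned}
U_a&=\frac{\alpha_1}{2}\sum_j|z_j|^2+\sum_{\{j,k\}\in\mathcal E^a}\frac{\alpha_2}{|z_j-z_k|},\\
U_p&=\sum_j\frac{\beta_1}{|y_j|}+\frac{\beta_2}{3}\sum_{\{j,k\}\in\mathcal E^p}|y_j-y_k|^3+\frac{\alpha_1n}{2}|\bar y|^2.
\end{aligned}
$$

Suppose that $\mathcal M$ consists of equilibria, and let $H_a,H_p$ be the Hessians there. Each annihilates the infinitesimal rotation of its polygon. Translations are eigenvectors of $H_a$ with eigenvalue $\alpha_1$, and are excluded by the constraint $\sum z_j=0$.

Let $\lambda_a\le\Lambda_a$ be the extreme eigenvalues of $H_a$ on the orthogonal complement of the rotation and the translations. Let $\lambda_p\le\Lambda_p$ be those of $H_p$ on the orthogonal complement of the rotation.

**Definition 1.** A *design* is a choice of graphs, gains and radii for which $\mathcal M$ consists of equilibria. It is *stable* if $\lambda_a,\lambda_p>0$, that is, if $\mathcal M$ is locally exponentially stable. Its *condition number* is then

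$$\kappa=\frac{\max(\Lambda_a,\Lambda_p)}{\min(\lambda_a,\lambda_p)}.$$

Multiplying all gains by a constant only rescales time and leaves $\kappa$ unchanged. If (1) is sampled with the best constant period, the linearized error contracts by the factor $(\kappa-1)/(\kappa+1)$ per round. Halving the error therefore takes on the order of $\kappa$ rounds.

**Problem 1.** Given $m$, $n$ and $d$, find the order of the smallest $\kappa$ among stable designs in which every degree is at most $d$.

## 3 Force balance on regular polygons

### 3.1 Properties of balanced graphs

Consider either group, with size $N$, radius $r$, phase zero and $\omega=e^{2\pi\mathrm i/N}$. Let $\mathcal O_j\subset\{1,\dots,N-1\}$ be the set of *offsets* $s$ such that $j+s$ is a neighbor of $j$. Offsets are read modulo $N$. The graph is *circulant* if $\mathcal O_j$ does not depend on $j$.

An edge of offset $s$ has length $2r\sin\theta_s$, where $\theta_s=\pi s/N$. Define its weight $w_s$ and a function $f$ by

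$$
\begin{aligned}
w_s&=\alpha_2(2r\sin\theta_s)^{-3},& f(\theta)&=1/\sin\theta&&\text{(active)},\\
w_s&=2\beta_2r\sin\theta_s,& f(\theta)&=\sin^3\theta&&\text{(passive)}.
\end{aligned}
$$

Set $W_j=\sum_{s\in\mathcal O_j}w_s$, $W=\max_jW_j$ and $\gamma=\beta_1/r_p^3$. Since $1-\omega^s=2\sin\theta_s(\sin\theta_s-\mathrm i\cos\theta_s)$, equilibrium means that, for every $j$,

$$
2\sum_{s\in\mathcal O_j}w_s\sin^2\theta_s=\begin{cases}\alpha_1&\text{(active)},\\ \gamma&\text{(passive)},\end{cases}
\qquad
\sum_{s\in\mathcal O_j}w_s\sin\theta_s\cos\theta_s=0.\tag{2}
$$

In particular, there is a number $\rho>0$, independent of $j$, such that

$$\sum_{s\in\mathcal O_j}f(\theta_s)=\rho,\qquad\sum_{s\in\mathcal O_j}f'(\theta_s)=0.\tag{3}$$

Write a displacement as $\delta_j=(a_j+\mathrm ib_j)\omega^j$, with radial part $a$ and tangential part $b$. For an edge $e$ from $j$ to $k=j+s$, abbreviate $w_e=w_s$, $S=\sin\theta_s$, $C=\cos\theta_s$, $a_\pm=a_k\pm a_j$ and $b_\pm=b_k\pm b_j$. The components of $\delta_k-\delta_j$ along and across the edge are

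$$X=Sa_++Cb_-,\qquad Y=Ca_--Sb_+.$$

Let $P$ be the orthogonal projection onto translations. The quadratic forms of the Hessians are

$$
\begin{aligned}
Q_a&=\alpha_1\|\delta\|^2+\sum_ew_e(2X^2-Y^2),\\
Q_p&=\gamma(2\|a\|^2-\|b\|^2)+\alpha_1\|P\delta\|^2+\sum_ew_e(2X^2+Y^2).
\end{aligned}\tag{4}
$$

We also have

$$\sum_ew_e(X^2+Y^2)=\sum_ew_e|\delta_k-\delta_j|^2\le2W\|\delta\|^2.\tag{5}$$

**Lemma 1.** *In every design,*

$$Q_a=\sum_ew_e\big[2S^2a_+^2+(2S^2-1)a_-^2+b_-^2+X^2\big].\tag{6}$$

*Moreover, in either group, let $\ell$ be an integer with $2\le\ell\le N/2$ such that $\langle\ell s/N\rangle\le\varepsilon$ for every offset $s$ in the graph. Then that group has $\lambda\le4\pi^2W\varepsilon^2$.*

**Proof.** The first equation in (2) gives

$$\alpha_1\|\delta\|^2=\sum_ew_eS^2(a_+^2+a_-^2+b_+^2+b_-^2).$$

After substitution in (4), the difference between $Q_a$ and the right side of (6) is

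$$2\sum_ew_eSC(a_+b_-+a_-b_+)=4\sum_ew_eSC(a_kb_k-a_jb_j).$$

Reversing an edge changes the sign of $SC$, so this sum vanishes by the second equation in (2).

Now let $a=0$ and $P\delta=0$. Then $Q_a=\sum w_e(1+C^2)b_-^2$, and the same substitution gives $Q_p=\sum w_e(2C^2-S^2)b_-^2$. Both are at most $2\sum w_eb_-^2$.

Take $b_j=\cos(2\pi\ell j/N)$ and $b_j=\sin(2\pi\ell j/N)$ in turn. Since $\ell\not\equiv0,\pm1$, both displacements are orthogonal to the rotation and the translations. Their squared norms add up to $N$. Their quadratic forms add up to at most $8\pi^2\varepsilon^2\sum_ew_e\le4\pi^2\varepsilon^2NW$. $\square$

**Lemma 2.** *In a stable design, the passive group has $W\le\Lambda_p$. The active group has $W\le\frac52\alpha_1$ and $3\alpha_1\le\Lambda_a\le11\alpha_1$, and its largest degree is at most $\sqrt5$ times its smallest degree.*

**Proof.** The $j$th diagonal $2\times2$ block of $H_p$ has trace at least $3W_j$ and at most $2\Lambda_p$. This gives the first claim.

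Stability makes $H_a$ positive semidefinite on the whole space. Displacing only player $j$ radially gives

$$0\le\alpha_1+\sum_{s\in\mathcal O_j}w_s(3\sin^2\theta_s-1)=\tfrac52\alpha_1-W_j.$$

By (4) and (5), $\Lambda_a\le\alpha_1+4W\le11\alpha_1$. The dilation $a\equiv1$, $b=0$ has $Q_a=3\alpha_1m$, so $\Lambda_a\ge3\alpha_1$.

By (2), the bound on $W_j$ reads $\sum_{s\in\mathcal O_j}f(\theta_s)^3\le5\rho$. Hölder's inequality then gives $\rho^3\le5\rho|\mathcal O_j|^2$. Since $f\ge1$, we obtain $|\mathcal O_k|\le\rho\le\sqrt5\,|\mathcal O_j|$ for all $j,k$. $\square$

The next lemma extracts arithmetic information from (3). Its constant does not depend on $N$.

**Lemma 3.** *For every $D$ there is an integer $A\ge2$ with the following property. Let $F$ be $f$ or $f'$, for either group, and suppose that*

$$\sum_{k\in I}\epsilon_kF(\pi s_k/N)=0,$$

*where $|I|\le D$, $\epsilon_k=\pm1$ and $s_k\in\{1,\dots,N-1\}$. Then $I$ splits into a possibly empty set $I_0$ and classes $I_1,I_2,\dots$ such that:*

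1. *$As_k\equiv0\pmod N$ for $k\in I_0$;*
2. *if $k,l$ lie in one class, then $As_k\equiv\mu s_l\pmod N$ for some integer $\mu$ with $|\mu|\le A^2$;*
3. *each class has at least two elements, and its terms sum to zero.*

**Proof.** Write $F(\theta)=R(e^{\mathrm i\theta})$. In all four cases $(\xi^2-1)^2R(\xi)$ is a Laurent polynomial, and $F(\theta+\pi)=-F(\theta)$. Apply Laurent's theorem (see the Appendix) to

$$\prod_{k\in I}(\xi_k^2-1)^2\cdot\sum_{k\in I}\epsilon_kR(\xi_k).$$

For a given $D$ there are finitely many such polynomials, so we obtain one finite list of torsion cosets.

Put $\vartheta_k=\pi s_k/N$. The point $\xi_k=e^{\mathrm i\vartheta_k}$ lies on a listed coset on which its polynomial vanishes. Thus $\xi_k=\eta_kt^{v_k}$, where the roots of unity $\eta_k$ and the integer vectors $v_k$ come from the list. Varying the arguments of the coordinates of $t$ shows that

$$\sum_{k\in I}\epsilon_kF(\vartheta_k+v_k\cdot u)=0\quad\text{for all small real vectors }u.\tag{7}$$

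Let $I_0=\{k:v_k=0\}$, and group the other indices according to the line spanned by $v_k$. In the class $I_c$ write $v_k=n_kp_c$, with $p_c$ a primitive integer vector and $n_k$ a nonzero integer. Define

$$G_c(\zeta)=\sum_{k\in I_c}\epsilon_kF(\vartheta_k+n_k\zeta).$$

By (7), $\sum_cG_c(p_c\cdot u)$ is constant. Fix $c$. Differentiate this identity once along $p_c$ and, for each $c'\ne c$, once along a vector orthogonal to $p_{c'}$ but not to $p_c$. All other classes disappear, so some derivative of $G_c$ vanishes near zero. Since $G_c$ is meromorphic and $2\pi$-periodic, it is constant.

On the segment from $\mathrm i$ to $\mathrm i+2\pi$, no term of $G_c$ has a pole. Each term has mean zero there, because a shift by $\pi/n_k$ reverses its sign. Hence $G_c\equiv0$. A single term is not identically zero, so part 3 follows.

Let $A_1\ge2$ be a common multiple of the orders of all the $\eta_k$ in the list. Let $A_2$ be a common multiple of all the $|n_k|$, and put $A=A_1A_2$. For $k\in I_0$ we have $\xi_k^A=1$, which gives part 1. For $k,l$ in one class, the integer $\mu=An_k/n_l$ is divisible by $A_1$ and satisfies $|\mu|\le A^2$. Therefore $\xi_k^A=\xi_l^\mu$, which gives part 2. $\square$

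For prime sizes a stronger conclusion holds.

**Lemma 4.** *If $N\ge5$ is prime, every graph satisfying (3), for either group, is circulant.*

The proof is given in the Appendix.

### 3.2 Topology design

Let $\mathcal O$ be a nonempty set of offsets closed under $s\mapsto-s$. Its circulant graph satisfies the second equation in (2) by symmetry.

Given two such graphs and any $\alpha_1,r_a,r_p>0$, we choose the remaining gains as follows. We choose $\beta_2$ so that the passive group has $W=\alpha_1/4$. We then choose $\alpha_2$ and $\beta_1$ from the first equation in (2). This produces a design.

**Lemma 5.** *Suppose that $\sin^2\theta_s\ge5/8$ for all active offsets, and put*

$$\sigma_a=\min_{q\not\equiv0}\frac1{|\mathcal O|}\sum_{s\in\mathcal O}\sin^2(q\theta_s).$$

*Then $\lambda_a\ge\alpha_1\sigma_a/4$, $W\le\alpha_1$ and $\Lambda_a\le5\alpha_1$.*

**Proof.** By (2), $\alpha_1/2\le W\le4\alpha_1/5$, so $\Lambda_a\le\alpha_1+4W\le5\alpha_1$. Also $w_s\ge\alpha_1/(2\rho)\ge\alpha_1/(3|\mathcal O|)$.

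The bracket in (6) is at least $\frac12(a_j^2+a_k^2)+b_-^2$. Orthogonality to the rotation means $\sum b_j=0$, and Fourier expansion then gives $\sum_eb_-^2\ge2|\mathcal O|\sigma_a\|b\|^2$. Hence

$$Q_a\ge\tfrac14\alpha_1\|a\|^2+\tfrac23\alpha_1\sigma_a\|b\|^2.$$

The claim follows because $\sigma_a\le1$. $\square$

**Lemma 6.** *Let $n\ge5$. For the passive offsets put $\nu_q=2\sum_{s\in\mathcal O}w_s\sin^2(q\theta_s)$ and $\sigma_p=\min_{s\in\mathcal O}\sin^2\theta_s$. Suppose that*

$$\nu_q\ge2\nu_1\qquad\text{for }2\le|q|\le n/2.\tag{8}$$

*Then $\lambda_p\ge\alpha_1\sigma_p/16$ and $\Lambda_p\le3\alpha_1$.*

**Proof.** By (2), $\gamma=\nu_1$ and $\alpha_1\sigma_p/2\le\gamma\le\alpha_1/2$. Thus $\Lambda_p\le2\gamma+\alpha_1+4W\le3\alpha_1$. Separating a stress term from a stiffness term, as is usual in rigidity theory, we get from (4)

$$Q_p\ge\Big[\sum_ew_e|\delta_k-\delta_j|^2+\alpha_1\|P\delta\|^2-\gamma\|\delta\|^2\Big]+3\gamma\|a\|^2.$$

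The bracket is diagonal in the Fourier basis $(\omega^{qj})_j$. Its eigenvalue is $\alpha_1-\gamma$ for $q=0$ and $\nu_q-\gamma$ otherwise. This is zero for $q=\pm1$ and at least $\gamma$ for every other $q$.

Write $\delta=\delta'+\delta''$, where $\delta'_j=c_1\omega^j+c_2\omega^{-j}$ and $\delta''$ contains the other modes. Orthogonality to the rotation makes $c_1$ real. Since $n\ge5$, the radial part of $\delta'$ has squared norm $n(c_1^2+|c_2|^2/2)\ge\|\delta'\|^2/2$. Therefore $\|a\|^2\ge\frac14\|\delta'\|^2-\|\delta''\|^2$, and

$$Q_p\ge\gamma\|\delta''\|^2+\tfrac\gamma2\|a\|^2\ge\tfrac\gamma8\|\delta\|^2.\qquad\square$$

We first use these lemmas to find the sparsest active graphs.

**Proposition 1.** *Let $m\ge3$ and $n\ge5$. Every stable design has at least $m$ active edges. A stable design with exactly $m$ active edges exists if and only if $m\notin\{4,6\}$, and its active graph is a ring.*

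**Proof.** In a stable design, $Q_a$ is positive except on multiples of the rotation. The active graph is therefore connected, since otherwise rotating one component makes (6) vanish.

By (3), a player of degree one would have $\theta_s=\pi/2$ and $\rho=1$. Then every degree would be one, contradicting connectedness. So all degrees are at least two, and there are at least $m$ edges.

With exactly $m$ edges the graph is a ring. The function $f'$ is strictly increasing on $(0,\pi)$ and satisfies $f'(\pi-\theta)=-f'(\theta)$. Thus (3) and connectedness give $\mathcal O_j=\{\pm s\}$ for one $s$ coprime to $m$. If $m\in\{4,6\}$, then $s\equiv\pm1$ and $S^2\le1/2$. The displacement $a_j=(-1)^j$, $b=0$ then has $Q_a\le0$ by (6), so the design is not stable.

For the other values of $m$, use the offsets $\pm s_0$, where

$$s_0=\frac{m-t}2,\qquad t=\begin{cases}1,&m\text{ odd},\\2,&m\equiv0\pmod4,\\4,&m\equiv2\pmod4.\end{cases}\tag{9}$$

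The number $\gcd(s_0,m)$ divides $t$, and $s_0$ is odd when $m$ is even. Hence $s_0$ is coprime to $m$. Since $t/m\le2/5$, we have $\sin^2\theta_{s_0}\ge\cos^2(\pi/5)>5/8$. Lemma 5 applies with $\sigma_a=\sin^2(\pi/m)$.

For the passive group use the offsets $\pm1$. Then $\nu_q/\nu_1\ge4\cos^2(\pi/n)\ge2$ in (8), so Lemma 6 applies with $\sigma_p=\sin^2(\pi/n)$. $\square$

**Lemma 7.** *Consider either group, with $N\ge7$. The hypotheses of Lemma 5 (active) or Lemma 6 (passive) can be met in each of the following ways, where $\sigma$ denotes $\sigma_a$ or $\sigma_p$:*

1. *with $|\mathcal O|\le2h$ and $\sigma\ge c_hN^{-2/h}$, where $h\ge1$ is given and $c_h>0$ depends only on $h$;*
2. *with $|\mathcal O|\le K\log N$ and $\sigma\ge1/K$, where $K$ is an absolute constant.*

**Proof.** The rings of Proposition 1 settle the case $h=1$. After adjusting the constants, they also cover any bounded range of $N$. We may therefore assume that $N$ is large.

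*Part 1.* Let $h\ge2$, $B=\lfloor N^{1/h}/(100h)\rfloor\ge2$ and $\tau=B^{h-1}/N$. Then

$$(200h)^{1-h}N^{-1/h}\le\tau\le\frac1{100hB}.$$

For $1\le|q|\le N/2$,

$$\max_{0\le l<h}\langle qB^l/N\rangle\ge\min\{|q|\tau,\ 1/(2B)\}.\tag{10}$$

To see this, take the largest $l<h$ with $|q|B^l/N\le1/2$. Either $l=h-1$, or this quantity exceeds $1/(2B)$.

For the active group take the offsets $\pm s_0$ and $\pm(s_0-B^l)$ for $1\le l<h$, with $s_0,t$ from (9). Their positive representatives lie in $[m/3,m/2)$, so $\sin^2\theta_s\ge3/4$. Fix $q\not\equiv0$ and let $\eta=\max_{s\in\mathcal O}\langle qs/m\rangle$. There are two cases.

- If $qt\equiv0$, then $qs_0/m$ is a nonintegral multiple of $1/t$. Hence $\eta\ge1/4$.
- If $qt\not\equiv0$, then $t\equiv-2s_0$ gives $\langle qt/m\rangle\le2\eta$. Differences of offsets give $\langle qtB^l/m\rangle\le8\eta$ for $1\le l<h$. Applying (10) to the residue of $qt$ yields $\eta\ge\tau/8$.

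Thus $\sigma_a\ge\tau^2/(16h)$.

For the passive group take the offsets $\pm B^{h-1}$ and $\pm(B^{h-1}+B^l)$ for $0\le l<h-1$. Their positive representatives lie in $[\tau n,2\tau n]$. Hence $\sigma_p\ge4\tau^2$, and the weights differ by a factor of at most two. It remains to check (8).

- If $|q|\ge2$ and $|q|\tau\le1/4$, then $\sin^2(q\theta_s)\ge\sin^2(2\theta_s)\ge2\sin^2\theta_s$ for every offset.
- If $|q|\tau>1/4$, then (10) gives an offset with $\langle qs/n\rangle\ge1/(4B)$, because each $B^l$ is an offset or a difference of two offsets. Hence $\nu_q/\nu_1\ge(2B)^{-2}/\big(2h(2\pi\tau)^2\big)>2$.

*Part 2.* We use random offsets, as in [7]. Let $J$ be the set of integers in $[m/3,m/2)$ for the active group, and in $[n/1000,n/100]$ for the passive group. Choose $\lceil10^4\log N\rceil$ distinct elements of $J$ uniformly at random, and add their negatives.

Hoeffding's inequality holds for sampling without replacement [13]. So, with probability at least $1-2/N$, the sample mean of $\sin^2(q\theta_s)$ is within $1/100$ of its mean over $J$ for every $q$. Fix such a sample. For $1\le q_0\le|q|\le N/2$, summing a geometric series gives

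$$\Big|\frac1{|J|}\sum_{s\in J}\cos(2q\theta_s)\Big|\le\frac1{|J|\sin(\pi q_0/N)}.\tag{11}$$

In the active group, all offsets have $\sin^2\theta_s\ge3/4$, which also handles $|q|=1$. With $q_0=2$, the right side of (11) tends to $3/\pi<0.96$. Hence $\sigma_a\ge1/100$ for large $m$.

In the passive group, $\sigma_p\ge\sin^2(\pi/1000)$, and the weights differ by a factor of at most ten. For $2\le|q|\le50$, (8) holds term by term as in Part 1. With $q_0=50$, the right side of (11) tends to $1/(0.45\pi)<3/4$. For $|q|>50$ and large $n$, the sample mean of $\sin^2(q\theta_s)$ is therefore at least $1/10$. This gives $\nu_q/\nu_1\ge(1/10)/\big(10(\pi/100)^2\big)>2$. $\square$

## 4 Rate analysis

We begin with the lower bound, which applies to arbitrary graphs and arbitrary values of the four gains.

**Theorem 1.** *For every $d\ge2$ there is a constant $K_d$ such that every stable design has the following properties.*

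1. *If at least one active player has degree at most $d$, in particular if $|\mathcal E^a|\le dm/2$, then*
$$\lambda_a\le K_d\,\alpha_1m^{-2/\lfloor d/2\rfloor}\qquad\text{and}\qquad\kappa\ge m^{2/\lfloor d/2\rfloor}/K_d.$$
2. *If every passive player has degree at most $d$, then $\kappa\ge n^{2/\lfloor d/2\rfloor}/K_d$.*

*When the size of the group concerned is a prime at least $5$, one may take $K_d=2560\pi^2$ for every $d$.*

**Proof.** Consider the group concerned, and rotate the labels so that player $0$ has degree at most $d$. Every degree is at most $3d$, by Lemma 2 in part 1 and by assumption in part 2. Let $A$ be the constant of Lemma 3 for $D=4d$.

Apply Lemma 3 to the tangential equation $\sum_{s\in\mathcal O_0}f'(\theta_s)=0$. Each class has at least two elements, so there are at most $h$ classes. Choose one offset from each class and pad with zeros to obtain integers $g_1,\dots,g_h$. Every $s\in\mathcal O_0$ then satisfies $As\equiv\mu g_c$ for some $c$ and some $|\mu|\le A^2$.

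For any other player $j$, apply Lemma 3 to the difference of the radial equations,

$$\sum_{s\in\mathcal O_j}f(\theta_s)-\sum_{s\in\mathcal O_0}f(\theta_s)=0.$$

Each class sums to zero and $f$ is positive on $(0,\pi)$. Hence each class contains a term belonging to player $0$. So every $s'\in\mathcal O_j$ satisfies $As'\equiv\mu's$ for some $s\in\mathcal O_0$ and $|\mu'|\le A^2$, with $\mu'=0$ for the terms in $I_0$. Consequently, every offset $s$ in the entire graph satisfies

$$A^2s\equiv\mu g_c\pmod N\quad\text{for some }c\le h\text{ and some integer }|\mu|\le A^4.\tag{12}$$

Suppose $N\ge2A^2$, and put $Z=\lfloor(N/(2A^2))^{1/h}\rfloor\ge N^{1/h}/(4A^2)$. By Dirichlet's pigeonhole principle, there is an integer $q$ with $1\le q\le Z^h$ and $\langle qg_c/N\rangle\le1/Z$ for all $c$. The integer $\ell=A^2q$ lies in $[2,N/2]$. By (12), $\langle\ell s/N\rangle\le A^4/Z$ for every offset. Lemma 1 now gives

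$$\lambda\le64\pi^2A^{12}\,W\,N^{-2/h}.\tag{13}$$

Both parts follow from (13) and Lemma 2. If $N<2A^2$, they follow from $\lambda_a\le11\alpha_1$ and $\kappa\ge1$ after enlarging $K_d$.

Finally, let $N\ge5$ be prime. By Lemma 4, all offsets belong to a set $\{\pm g_1,\dots,\pm g_h\}$. Repeat the pigeonhole step with $Z=\lfloor(N/4)^{1/h}\rfloor\ge N^{1/h}/8$ and $\ell=2q$. Then $\langle\ell s/N\rangle\le16N^{-1/h}$, so $\lambda\le1024\pi^2WN^{-2/h}$. Lemma 2 gives the stated constant. $\square$

The topologies of Section 3.2 attain these bounds.

**Theorem 2.** *Let $m,n\ge7$, and prescribe any $\alpha_1,r_a,r_p>0$.*

1. *For each $d\ge2$ there is a stable design with all degrees at most $d$ and*
$$\lambda_a\ge\alpha_1m^{-2/\lfloor d/2\rfloor}/K'_d,\qquad\lambda_p\ge\alpha_1n^{-2/\lfloor d/2\rfloor}/K'_d,\qquad\Lambda_a,\Lambda_p\le5\alpha_1,$$
*where $K'_d$ depends only on $d$.*
2. *There is a stable design with active degrees at most $K'\log m$, passive degrees at most $K'\log n$, $\lambda_a,\lambda_p\ge\alpha_1/K'$ and $\Lambda_a,\Lambda_p\le5\alpha_1$, where $K'$ is an absolute constant.*

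**Proof.** Take the graphs from Lemma 7 and the gains from the beginning of Section 3.2, and apply Lemmas 5 and 6. $\square$

**Remark 1.** Theorems 1 and 2 solve Problem 1. For fixed $d\ge2$ and $m,n\ge7$,

$$\inf\kappa=\Theta_d\big(\max(m,n)^{2/\lfloor d/2\rfloor}\big).$$

Thus a third neighbor does not improve the quadratic order of a ring, whereas a fourth makes the order linear. For a prime size $N\ge5$, the requirement $\kappa\le\kappa_0$ forces $d\ge4\log N/\log(2560\pi^2\kappa_0)$. The logarithm in Theorem 2 therefore cannot be reduced. Since the radii are arbitrary, the results cover both encirclement and counter-encirclement.

We now relax the model by multiplying the gain $\alpha_2$ or $\beta_2$ on each edge $e$ by its own factor $\chi_e\ge0$. Edges with $\chi_e=0$ are deleted. The reduction of Section 2 is unchanged, and $w_e$ is replaced by $\chi_ew_e$ in (2) and (4).

**Theorem 3.** *There is an absolute constant $K''$ with the following property. For all $m,n\ge7$ and all radii, the model with edge-dependent gains has a stable design with $|\mathcal E^a|\le K''m$, $|\mathcal E^p|\le K''n$ and $\kappa\le K''$.*

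**Proof.** Start from the design in part 2 of Theorem 2, in which $W\le\alpha_1$ for both groups. Treat each group separately. Let $M_e$ be the matrix of the nonnegative quadratic form

$$(\delta,\delta')\mapsto\frac{w_e}{2\alpha_1}\big(X_e(\delta)^2+Y_e(\delta')^2\big)$$

on $\mathbb R^{4N}$. By (5), $\sum_eM_e\preceq I$. Preserving (2) imposes $2N$ homogeneous linear conditions on $\chi-\mathbf 1$.

The sparsification theorem in the Appendix gives $\chi\ge0$ that satisfies these conditions, has $O(N/\varepsilon^2)$ nonzero entries, and obeys $\|\sum_e(\chi_e-1)M_e\|\le\varepsilon$. The polygon remains an exact equilibrium. By (4), its Hessian changes in norm by at most $6\alpha_1\varepsilon$. Taking $\varepsilon=1/(12K')$ proves the claim. $\square$

With identical gains, part 1 of Theorem 1 shows that the same number of active edges forces $\kappa$ to grow at least as a positive power of $m$.

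## 5 Examples

**Example 1.** For $m=12$, the active graph of [1] has degree $7$ and $42$ edges. Formula (9) joins each player $j$ only to $j\pm5$, which uses $12$ edges. The regular dodecagon with $r_a^3=\alpha_2/\big(2\alpha_1\sin(5\pi/12)\big)$ is then an equilibrium, and $\lambda_a\ge\frac14\alpha_1\sin^2(\pi/12)$.

**Example 2.** Lemma 4 fails for composite sizes. Let $m=7l$ with $l\ge2$, and split the polygon into $l$ regular heptagons. On each heptagon, independently, use either the offsets $\pm l$ or the offsets $\pm2l,\pm3l$. Add the ring with offsets $\pm1$. The classical identity

$$\frac1{\sin(\pi/7)}=\frac1{\sin(2\pi/7)}+\frac1{\sin(3\pi/7)}$$

shows that all $2^l$ resulting connected graphs satisfy (3). All but two of them are not even regular. Theorem 1 therefore cannot be obtained by showing that balanced graphs are circulant.

## 6 Conclusion

For the intrinsic encirclement feedback (1), we have found the optimal order of the condition number at every fixed degree. We have also found the group sizes for which an active ring suffices. Bounded-degree expanders cannot hold the target polygons with identical gains, while logarithmic degree or individually tuned gains restore a bounded condition number.

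The results are local and concern exact regular polygons. We have not estimated how $K_d$ grows with $d$ for composite sizes. It remains open whether some composite sizes admit a bounded condition number at degree $o(\log N)$.

## Appendix

**Proof of Lemma 4.** *Active group.* Let $\varphi(\theta)=\cos\theta/\sin^2\theta=-f'(\theta)$. With $\xi=e^{\mathrm i\theta}$, we have $\varphi=-2(\xi+\xi^{-1})/(\xi-\xi^{-1})^2$, a rational function of $\xi$ over $\mathbb Q$.

Delete from $\mathcal O_j$ all pairs $\{s,-s\}$. The remaining set $\mathcal O'$ still satisfies $\sum_{s\in\mathcal O'}\varphi(\theta_s)=0$. Suppose that it contains an element $s_*$, and choose an odd integer $q$ with $qs_*\equiv1\pmod N$. The automorphism $e^{\pi\mathrm i/N}\mapsto e^{\pi\mathrm iq/N}$ gives $\sum_{s\in\mathcal O'}\varphi(q\theta_s)=0$.

Now $|\varphi(q\theta_s)|=\varphi(\pi u_s/N)$, where the numbers $u_s=N\langle qs/N\rangle$ are distinct positive integers and $u_{s_*}=1$. On $(0,\pi/2)$, the inequalities $\sin\theta\le\theta$ and $\sin\theta\tan\theta\ge\theta^2$ give $\theta^{-2}\cos\theta\le\varphi(\theta)\le\theta^{-2}$. Hence

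$$\cos(\pi/N)\le\sum_{u\ge2}u^{-2}<0.65,$$

which is false for $N\ge5$. So every $\mathcal O_j$ is closed under negation. If $s\in\mathcal O_j$, then $-s\in\mathcal O_{j+s}$, and hence $s\in\mathcal O_{j+s}$. Since $s$ generates $\mathbb Z_N$, the graph is circulant.

*Passive group.* One of $s$ and $N-s$ equals $2u$ with $1\le u\le(N-1)/2$, and then $\sin\theta_s=\sin(2\pi u/N)$. These $(N-1)/2$ sines are linearly independent over $\mathbb Q$, because $\omega,\dots,\omega^{N-1}$ are. By the identity $4\sin^3x=3\sin x-\sin3x$, their cubes are obtained from them by the matrix $(3I-\Pi)/4$, where $\Pi$ is a signed permutation matrix. This matrix is invertible, so the cubes are also independent.

The first equation in (3) therefore shows that $|\mathcal O_j\cap\{\pm s\}|$ does not depend on $j$. The edges of offset $\pm s$ thus form a regular spanning subgraph of an odd cycle. Such a subgraph is empty or is the whole cycle. $\square$

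**Laurent's theorem** ([10]; for this formulation see [14, Sections 1 and 2.3]). *For every Laurent polynomial over $\mathbb C$ in $D$ variables, there are finitely many torsion cosets on which it vanishes identically and which contain all its zeros whose coordinates are roots of unity. Here a torsion coset is a set*

$$\{(\eta_1t^{v_1},\dots,\eta_Dt^{v_D}):t\in(\mathbb C^*)^p\},$$

*where $p\ge0$, the $\eta_k$ are roots of unity, $v_k\in\mathbb Z^p$, and $t^v$ is the monomial with exponent vector $v$.*

**Sparsification theorem** ([12, Theorem 1.2]). *Let $M_1,\dots,M_L$ be positive semidefinite $p\times p$ matrices with $\sum_eM_e\preceq I$. Let $\mathcal H\subset\mathbb R^L$ be a subspace of codimension $O(p)$, and let $0<\varepsilon<1$. Then there is $\chi\in\mathbb R^L_{\ge0}$ with $O(p/\varepsilon^2)$ nonzero entries such that $\chi-\mathbf 1\in\mathcal H$ and $\|\sum_e(\chi_e-1)M_e\|\le\varepsilon$ in operator norm.*
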